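# RATIONAL ADMISSIBLE ESTIMATORS OF A NORMAL MEAN WITH SPHERICALLY SYMMETRIC, CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

## Summary

Let $X\sim N_n(\theta,I)$, $n\ge3$, and let the loss be the $p$th power of the Euclidean error, $p\ge1$. Call an estimator *rational* if it equals $(1-G(|x|^2))x$, where $G$ is a rational function that is finite on $[0,\infty)$ and vanishes at infinity. If $p$ is an even integer, no rational estimator is admissible. For every other $p$ there are very many admissible ones. Given any orthogonally equivariant minimax estimator and any $\varepsilon>0$, some admissible rational estimator has a risk that nowhere exceeds the given risk by more than $\varepsilon$. For the same values of $p$, Stein's estimator $(1-(n-2)/(B+|x|^2))x$ is admissible and minimax when $B$ is large. The results extend to a class of convex functions of the error.

*Key words and phrases:* Admissibility, Bayes estimation, spherically symmetric loss, convex loss, $\varepsilon$-complete class, Stein's estimator.

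## 1. Introduction

Umbach [20], extending DeGroot and Rao [9], characterized the Bayes estimates of a vector $\theta$ for the loss $W(|\theta-a|)$. Here $|\cdot|$ is the Euclidean norm and $W$ is convex, non-decreasing and differentiable. If the posterior distribution $F(\cdot|x)$ has no atoms and the expected losses are finite, his Theorem 1 says that $a$ is a Bayes estimate exactly when

$$\int W'(|\theta-a|)\frac{\theta-a}{|\theta-a|}\,dF(\theta|x)=0. \tag{1.1}$$

He solved this equation for elliptically symmetric posteriors. In other cases it can seldom be solved for $a$, which suggests that good estimators for a non-quadratic loss must be given implicitly. In this paper we prescribe the estimator and solve (1.1) for the prior. For many losses this gives a large supply of explicit admissible estimators.

Throughout, $X\sim N_n(\theta,I)$ with $n\ge3$. The risk is $R(\theta,\delta)$, and $R_0$ is the constant risk of the minimax estimator $X$. A map of $\mathbb R^n$ is *equivariant* if it commutes with all orthogonal transformations. Rational estimators are as in the Summary. For $W(t)=t^p$, $p\ge1$, the main results are these.

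(i) *Suppose $p$ is not an even integer. Let $\delta$ be equivariant, with bounded risk and $\liminf_{|\theta|\to\infty}R(\theta,\delta)\ge R_0$. For each $\varepsilon>0$ there is a rational, proper Bayes, admissible estimator $\delta'$ with*
$$R(\theta,\delta')\le R(\theta,\delta)+\varepsilon\qquad\text{for all }\theta.$$

(ii) *Suppose $p$ is an even integer. Then every rational estimator is inadmissible.*

Statement (i) is an $\varepsilon$-complete class theorem in the sense of Wolfowitz [21]. It applies to every equivariant minimax estimator and to the positive-part James–Stein estimator, and it does not require the shrinkage to be small. It rests on a structural fact. For these losses the generalized Bayes estimators contain an *open* set in a space of smooth equivariant estimators. The closure of that set contains the Bayes estimator of every smooth, positive, radial prior with regular tails. On the open set, an integral test decides admissibility.

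For squared error, admissible estimators are generalized Bayes (Sacks [15], Brown [7]). They are therefore logarithmic derivatives of Laplace transforms, which is a severe restriction; see Strawderman and Cohen [19]. The case $p=2$ of (ii) follows from that work, and the integral test is Brown's. The familiar admissible minimax estimators, such as those of Strawderman [18], are ratios of integrals. Rational generalized Bayes shrinkage rules do occur in the different model with unknown variance [14].

For general losses, Brown [6] extended Stein's [16] inadmissibility theorem, and in [8] he gave a heuristic theory of admissibility. Berger and Srinivasan [4] asked how to verify that a given estimator is generalized Bayes. For general losses they obtained asymptotic conditions for it to be nearly so. The work closest to ours in method is that of Barnes, Dytso, Liu and Poor [1], [2]. For a *linear* estimator they write the Bayes condition as a convolution equation, and they find that the Fourier transform of its kernel has real zeros away from the origin when $p>2$. Barnes and Dytso [3] study the stability of that equation in one dimension. We begin from the same kind of equation, but construct priors for nonlinear estimators, including the case where such zeros are present.

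Section 2 solves (1.1) for the prior. Section 3 shows how large the resulting open set is and proves the integral test. Section 4 proves (i) and (ii) for wider classes of losses. Section 5 treats Stein's estimator. Two elementary lemmas are left to the Appendix.

We write $\phi$ for the standard normal density and $\langle x\rangle=(1+|x|^2)^{1/2}$. An equivariant field has the form $g(x)=\bar g(|x|)x/|x|$, and $\bar g$ is called its profile. A radial function is also regarded as a function of the radius. The letter $C$ denotes positive constants that may change from line to line. The relation $f\asymp h$ means $C^{-1}h\le f\le Ch$.

## 2. The inverse problem

We always assume that $W$ is convex, that $W(0)=0<W(t)$ for $t>0$, that $W(2t)\le CW(t)$ for $t\ge1$, and that

$$W(t)=W_0(t^2)+t^pW_1(t),\qquad p\ge1. \tag{2.1}$$

Here $W_0,W_1\in C^\infty[0,\infty)$, and each of their derivatives grows at most polynomially. Call $W$ *rough* if in (2.1) $p$ is not an even integer and $W_1(0)\ne0$. Thus $t^p$ is rough unless $p$ is even. A polynomial loss is rough as soon as it has a term of odd degree.

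Put $L(z)=W(|z|)$. Then

$$|\partial^\alpha L(z)|\le C(1+|z|^{p-|\alpha|})\langle z\rangle^C,\qquad L(u+v)\le C(1+L(u)+L(v)). \tag{2.2}$$

For $j=1,2,3$, $z\neq0$ and $|v|\le1$ we also have

$$\Big|L(z+v)-\sum_{|\alpha|<j}\frac{v^\alpha}{\alpha!}\partial^\alpha L(z)\Big|\le C|v|^j|z|^{1-j}\langle z\rangle^C. \tag{2.3}$$

If $|v|\le|z|/2$, this is Taylor's theorem. Otherwise it follows by bounding $L(z+v)-L(z)$ and each remaining term separately.

Define

$$k(z)=(2\pi)^{-n/2}\int_{|z|}^\infty W'(t)e^{-t^2/2}dt,\qquad \psi=\phi\nabla L=-\nabla k.$$

The function $k$ is positive. Its Fourier transform $\hat k$ is real, radial and analytic. We shall use the following condition.

(S) *As a function of $|\xi|$, $\hat k$ has no multiple positive zero.*

**LEMMA 1.** *Suppose $W$ is rough.*

(a) *$|\partial^\alpha\hat k(\xi)|\le C_\alpha\langle\xi\rangle^{-n-p-|\alpha|}$ for all $\alpha$, and $|\hat k(\xi)|\ge C^{-1}|\xi|^{-n-p}$ for large $|\xi|$.*

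(b) *The loss $W(\sigma t)$ satisfies* (S) *for all but countably many $\sigma>0$. In particular, $t^p$ satisfies* (S) *whenever $p\geq1$ is not an even integer.*

PROOF. (a) By (2.1), $k$ is the sum of a Schwartz function and $|z|^ph(|z|)$, where $h\in C^\infty[0,\infty)$ has compact support and $h(0)\ne0$. Expand $h$ at $0$. Let $\chi$ be a smooth cutoff equal to one near $0$. For any $N$, the function $k$ is then a linear combination of the functions $|z|^{p+j}\chi(z)$, $0\le j<N$, plus a function with $N$ rapidly decreasing derivatives.

At infinity the transform of $|z|^s\chi$ equals

$$2^{n+s}\pi^{n/2}\frac{\Gamma((n+s)/2)}{\Gamma(-s/2)}|\xi|^{-n-s},$$

up to a term that decreases rapidly with all its derivatives. The coefficient is non-zero for $s=p$, because $p$ is not even. Since $N$ is arbitrary, (a) follows.

(b) Put $k_\tau(z)=\int_{|z|}^\infty W'(t)e^{-\tau t^2/2}dt$ and $\hat k_\tau(\xi)=u(\tau,|\xi|)$. The kernel belonging to $W(\sigma t)$ is proportional to $k_\tau(\sigma z)$ with $\tau=\sigma^{-2}$. Transforming the identity $\partial_\tau\nabla k_\tau=-\frac12|z|^2\nabla k_\tau$ gives the heat equation

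$$2u_\tau=u_{rr}+(n+1)r^{-1}u_r.$$

We now use a Sturm-type argument. The zeros of $u(\tau,\cdot)$ have finite multiplicity. At a positive zero of multiplicity $m\ge2$, the function $v=\partial_r^{m-2}u$ satisfies $v=v_r=0$ and $2v_\tau=v_{rr}\ne0$. So $(v,v_r)$ has a non-singular Jacobian in $(\tau,r)$ there. For each $m$ such points are therefore isolated, and in all there are only countably many.

For $W(t)=t^p$, a change of $\sigma$ only multiplies the loss by a constant. ∎

Replacing $W(t)$ by $W(\sigma t)$ amounts to taking $\sigma^2I$ as the covariance matrix. For a general rough loss, (S) thus excludes at most countably many variances.

Let $J=n+\lceil p\rceil$, so that $n+p\le J<n+p+1$. Let $\mathcal B$ be the space of bounded continuous radial functions, with the supremum norm. Let $\mathcal V$ be the Banach space of equivariant $C^J$ fields with finite norm

$$\|V\|_{\mathcal V}=\max_{|\alpha|\le J}\sup_a\langle a\rangle^{5/4}|\partial^\alpha V(a)|.$$

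Spaces are complexified whenever we speak of holomorphy. For $f\in\mathcal B$ put

$$A_0f(a)=\int\psi(z)f(a+z)dz=\nabla(k*f)(a).$$

**LEMMA 2.** *If $W$ is rough and satisfies* (S), *there is a bounded real linear operator $T:\mathcal V\to\mathcal B$ with $A_0TV=V$.*

PROOF. By Lemma 1, $\hat k$ has finitely many positive zeros $\omega_1,\dots,\omega_m$. Put $\omega_0=0$. We first find $u_j\in\mathcal B$, linear in $V$, with

$$(\Delta+\omega_j^2)u_j=\operatorname{div}V,\qquad \sup|u_j|\le C\|V\|_{\mathcal V}.$$

Take $u_0(r)=\int_0^r\bar V$. For $j\ge1$ take the solution of

$$u''+(n-1)r^{-1}u'+\omega_j^2u=\operatorname{div}V,\qquad u(0)=u'(0)=0.$$

Its energy $e=u'^2+\omega_j^2u^2$ satisfies $e'\le2|\operatorname{div}V|\sqrt e$. Hence $\omega_j|u|\le\int_0^\infty|\operatorname{div}V|dr\le C\|V\|_{\mathcal V}$.

Choose a smooth radial partition of unity $\chi_0+\dots+\chi_m+\chi_\infty=1$. We require that $\chi_j$, $j\le m$, have compact support, equal one near $|\xi|=\omega_j$, and vanish near $|\xi|=\omega_i$ for $i\ne j$. By (S), the function

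$$\hat\beta_j=\chi_j\,\frac{|\xi|^2-\omega_j^2}{|\xi|^2\hat k}$$

is smooth with compact support. So $\beta_j*u_j\in\mathcal B$, and

$$\Delta(k*\beta_j*u_j)=\chi_j(D)\operatorname{div}V,$$

where $\chi_j(D)$ denotes the Fourier multiplier with symbol $\chi_j$.

Define a radial tempered distribution $f_\infty$ by

$$\hat f_\infty=-\frac{\chi_\infty\, i\xi}{|\xi|^2\hat k}\cdot\hat V.$$

By Lemma 1 this multiplier is a symbol of order $n+p-1\le J-1$, and it vanishes near $0$. Insert the identity $1=\sum_{|\alpha|=J}(J!/\alpha!)\xi^{2\alpha}|\xi|^{-2J}$. This gives $f_\infty=\sum_{|\alpha|=J}\gamma_\alpha*\partial^\alpha V$, where each $\hat\gamma_\alpha$ is a symbol of order $-1$. The kernel of such a symbol is integrable: it is $O(|z|^{1-n})$ at $0$ and decreases rapidly at infinity ([17], Chapter VI). Hence $f_\infty\in\mathcal B$, with norm at most $C\|V\|_{\mathcal V}$.

Put $TV=f_\infty+\sum_j\beta_j*u_j$. Then $\Delta(k*TV)=\operatorname{div}V$. So $A_0TV-V$ is a continuous equivariant field with zero divergence. Its profile is a multiple of $r^{1-n}$ and is bounded near $0$, so it vanishes. ∎

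Next let $\mathcal G$ be the Banach space of equivariant $C^{J+1}$ fields $g$ such that $\langle x\rangle^{3/2}\partial^\alpha g(x)\to0$ at infinity for $1\le|\alpha|\le J+1$. Its norm is

$$\|g\|=\max_{1\le|\alpha|\le J+1}\sup_x\langle x\rangle^{3/2}|\partial^\alpha g(x)|.$$

The eigenvalues of $Dg$ are $\bar g'(r)$ and $\bar g(r)/r$. Hence $\sup|g|\le C\|g\|$ and $g(x)=o(|x|^{-1/2})$. It follows that $g(x)\chi(x/\rho)\to g$ in $\mathcal G$ as $\rho\to\infty$, for a radial cutoff $\chi$ equal to one near $0$. By mollification, the smooth compactly supported fields are dense in $\mathcal G$.

For $b\in\mathcal G$ define

$$\pi_b(a)=\exp\Big(-\int_0^{|a|}\bar b\Big),\qquad Q_b(a,z)=\int_0^1(b(a)-b(a+tz))\cdot z\,dt.$$

Thus $e^{Q_b(a,z)}=e^{b(a)\cdot z}\pi_b(a+z)/\pi_b(a)$. Put

$$A_bf(a)=\int\psi(z)e^{Q_b(a,z)}f(a+z)dz,\qquad E_b=A_b-A_0.$$

We use the standard fact that a locally bounded map into a Banach space is holomorphic if its compositions with a norming family of linear functionals are holomorphic.

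**LEMMA 3.** *The operator $E_b:\mathcal B\to\mathcal V$ is compact. It depends holomorphically on $b\in\mathcal G$ in the operator norm.*

PROOF. With $z=\theta-a$, the kernel of $E_b$ is $K(a,\theta)=\psi(z)(e^{Q_b}-1)$. Let $b$ range over a bounded set. Then $|Q_b|\le C|z|$, and

$$Q_b=-z^T\Big[\int_0^1(1-t)Db((1-t)a+t\theta)dt\Big]z.$$

The bracket and its $a$-derivatives up to order $J$ are at most $C\langle a\rangle^{-3/2}\langle z\rangle^{3/2}$. So, with $\theta$ fixed,

$$|\partial_a^\alpha(e^{Q_b}-1)|\le C\langle a\rangle^{-3/2}|z|^{\max(2-|\alpha|,0)}e^{C|z|}.$$

By (2.2) and Leibniz's rule,

$$|\partial_a^\alpha K(a,\theta)|\le C\langle a\rangle^{-3/2}(1+|z|^{p+1-|\alpha|})e^{-|z|^2/4},\qquad|\alpha|\le J. \tag{2.4}$$

The singularities are integrable because $p+1-J>-n$. Hence we may differentiate $J$ times under the integral, and $a\mapsto\partial_a^\alpha K(a,\cdot)$ is continuous into $L^1$.

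The functions $\partial^\alpha E_bf$ with $\sup|f|\le1$ are therefore equicontinuous on compact sets and bounded by $C\langle a\rangle^{-3/2}$. Since $3/2>5/4$, the Arzelà–Ascoli theorem gives compactness. Finally, $E_b$ is locally bounded in $b$, and each number $\partial^\alpha E_bf(a)$ is holomorphic in $b$. ∎

Consider an estimator $\delta(x)=x-g(x)$ with $g\in\mathcal G$ and $\bar g'<1$ everywhere. This is an open condition on $g$, and it makes $\delta$ a diffeomorphism. Write the inverse as $a\mapsto a+b(a)$.

Each derivative of $b$ is a polynomial in $(I-Dg)^{-1}$ and the derivatives of $g$, evaluated at $a+b(a)$. Every term contains at least one derivative of $g$. Hence $b\in\mathcal G$. If $g_j\to g$, the weighted derivatives of the $b_j$ converge on compact sets and are uniformly small at infinity, so $b_j\to b$. In the same way $g$ depends continuously on $b$, on the set where $\bar b'>-1$. Also,

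$$\int_0^{r-\bar g(r)}\bar b=\int_0^r\bar g-\tfrac12\bar g(r)^2,\qquad\text{so}\qquad\pi_b\asymp\pi_g.$$

Suppose $W$ is rough and satisfies (S). Let $\mathcal O$ be the set of $g\in\mathcal G$ with $\bar g'<1$ whose associated field $b$ has these two properties:

- $I+TE_b$ is invertible on $\mathcal B$;
- $A_bf=0$ for some $f\in\mathcal B$ with $\inf f>0$.

**THEOREM 1.** *Suppose $W$ is rough and satisfies* (S). *Then $\mathcal O$ is open in $\mathcal G$ and contains $0$. For each $g\in\mathcal O$, the estimator $x-g(x)$ is generalized Bayes for a continuous radial prior density $\pi\asymp\pi_g$.*

PROOF. Since $E_0=0$ and $A_01=0$, we have $0\in\mathcal O$. Lemma 2 gives the factorization

$$A_b=A_0(I+TE_b).$$

Suppose $b$ and $f$ have the two properties above. For $\tilde b$ near $b$, the operator $I+TE_{\tilde b}$ is invertible by Lemma 3. The function

$$\tilde f=(I+TE_{\tilde b})^{-1}(I+TE_b)f$$

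is uniformly close to $f$, and $A_{\tilde b}\tilde f=A_bf=0$. So $\mathcal O$ is open.

Now take $\pi=\pi_bf$. For $x=a+b(a)$,

$$\int\nabla L(\theta-a)\phi(x-\theta)\pi(\theta)d\theta=e^{-|b(a)|^2/2}\pi_b(a)A_bf(a)=0.$$

By (1.1), $a=x-g(x)$ is a Bayes estimate. ∎

## 3. Bayes estimators and admissibility

Call a positive density $\pi$ *moderate* if $\pi(x+z)\le Ce^{C|z|}\pi(x)$ for all $x,z$. For such a prior the posterior loss of the action $x+d$ is proportional to

$$U_x(d)=\int L(z-d)\phi(z)\frac{\pi(x+z)}{\pi(x)}dz. \tag{3.1}$$

Lemma A.1 applies to $U_x$, uniformly in $x$. So the generalized Bayes estimator $\delta_\pi$ is unique, and $\delta_\pi(x)-x$ is bounded.

Let $\mathcal P$ be the class of priors $\pi=e^\ell$, where $\ell$ is smooth and radial, and

$$|\partial^\alpha\ell(\theta)|\le C_\alpha\langle\theta\rangle^{-|\alpha|}\qquad\text{for }|\alpha|\ge1.$$

This class contains every smooth positive radial density that equals a power of $\langle\theta\rangle$ outside some ball. The next theorem shows that $\mathcal O$ extends far beyond a neighborhood of $0$.

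**THEOREM 2.** *Suppose $W$ is rough and satisfies* (S), *and let $\pi\in\mathcal P$. For real $s$ write $\delta_{\pi^s}(x)=x-g_s(x)$. Then $s\mapsto g_s$ is a continuous curve in $\mathcal G$, and $g_s\in\mathcal O$ for all $s$ outside a discrete set. In particular, $g_1$ lies in the closure of $\mathcal O$.*

PROOF. We construct the inverse of $\delta_{\pi^s}$ first. For $\beta\in\mathbb R^n$ put

$$\Phi(\beta,s,a)=\int\frac{W'(|z|)}{|z|}\phi(z)\exp\{\beta\cdot z+s(\ell(a+z)-\ell(a))\}dz,\qquad F=\nabla_\beta\Phi.$$

By (1.1), $a$ is the Bayes estimate at $x=a+\beta$ exactly when $F(\beta,s,a)=0$.

We have $|\ell(a+z)-\ell(a)|\le C|z|$. The following therefore hold uniformly for all $a$ and for bounded real $s$. The value $\Phi(0,s,a)$ is bounded, $\Phi\to\infty$ as $|\beta|\to\infty$, and $\partial_\beta F\ge C^{-1}I$ for bounded $\beta$. So $F(\cdot,s,a)$ has a unique zero $b_s(a)$, which is bounded and equivariant.

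The function $F$ is entire in $(\beta,s)$ and is bounded on compact sets, uniformly in $a$. Apply Cauchy's estimates and the implicit function theorem. Each real $s_0$ is the center of a complex disc, independent of $a$, on which $b_s(a)$ continues holomorphically. On this disc $b_s(a)$ is smooth in $a$, and both $b_s(a)$ and $(\partial_\beta F)^{-1}$ are uniformly bounded. Equivariance persists by the identity theorem.

For $|\alpha|\ge1$,

$$|\partial_a^\alpha(\ell(a+z)-\ell(a))|\le C\langle a\rangle^{-2}\langle z\rangle^3.$$

So every derivative of $F$ that involves $a$ is $O(\langle a\rangle^{-2})$. Repeated differentiation of $F(b_s(a),s,a)=0$ gives $\partial^\alpha b_s=O(\langle a\rangle^{-2})$ for $|\alpha|\ge1$, uniformly on the disc. Hence $s\mapsto b_s\in\mathcal G$ is holomorphic on a connected neighborhood of the real axis.

By Lemmas 2 and 3, $TE_{b_s}$ is a holomorphic family of compact operators on $\mathcal B$. It vanishes at $s=0$, because $b_0=0$. The analytic Fredholm theorem ([11], Chapter VII, §1) states that, on a connected domain, the identity plus such a family is invertible either nowhere or outside a discrete set. So $I+TE_{b_s}$ is invertible outside a discrete set.

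Now let $s$ be real. Since $\int\psi=0$, Taylor's theorem gives $F(-s\nabla\ell(a),s,a)=O(\langle a\rangle^{-2})$. By the lower bound for $\partial_\beta F$,

$$b_s(a)+s\nabla\ell(a)=O(\langle a\rangle^{-2}).$$

The left side is $\nabla\log f$, where $f=\pi^s/\pi_{b_s}$. Hence $f\in\mathcal B$ and $\inf f>0$. The equation $F=0$ says that $A_{b_s}f=0$.

Finally, differentiate the identity

$$\int\nabla L(\theta-a)\phi(a+b_s(a)-\theta)\pi^s(\theta)d\theta=0$$

with respect to $a$. This expresses the Hessian of the posterior loss as a matrix times $I+Db_s(a)$. The Hessian is positive definite by Lemma A.1. So $1+\bar b_s'$ never vanishes, and it is positive because it tends to one. Thus $a+b_s(a)$ is a diffeomorphism with inverse $\delta_{\pi^s}$. All the assertions now follow from the definition of $\mathcal O$ and the continuity of inversion. ∎

The rest of this section requires neither roughness nor (S). The first estimate adapts the method of Blyth [5] and Brown [7] to our losses.

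**LEMMA 4.** *Let $\pi$ be moderate. Let $H>0$, with $\log H$ Lipschitz with constant one and $H\pi$ integrable. For every estimator $\delta$ with bounded risk,*

$$\int[R(\theta,\delta_\pi)-R(\theta,\delta)]H\pi\,d\theta\le C\int|\nabla\log H|^2H\pi\,d\theta,$$

*where $C$ depends on neither $H$ nor $\delta$.*

PROOF. Form $U_x$ as in (3.1) with the prior $H\pi$, and put $d=\delta_\pi(x)-x$. By Lemma A.1 the left side is at most

$$\int[U_x(d)-\min U_x]H(x)\pi(x)dx\le C\int|\nabla U_x(d)|^2H(x)\pi(x)dx.$$

Equation (1.1) for $\pi$ gives

$$\nabla U_x(d)=-\int\nabla L(z-d)\phi(z)\frac{\pi(x+z)}{\pi(x)}\Big(\frac{H(x+z)}{H(x)}-1\Big)dz.$$

The last factor is at most $|z|e^{|z|}\int_0^1|\nabla\log H(x+tz)|dt$ in absolute value. By the Schwarz inequality,

$$|\nabla U_x(d)|^2\le C\int\!\!\int_0^1e^{-|z|^2/4}|\nabla\log H(x+tz)|^2dt\,dz.$$

Multiply by $(H\pi)(x)\le Ce^{C|z|}(H\pi)(x+tz)$ and integrate over $x$. ∎

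**THEOREM 3.** *Let $\delta(x)=x-g(x)$ with $g\in\mathcal G$, and consider the condition*

$$\int_1^\infty r^{1-n}\exp\Big(\int_0^r\bar g\Big)dr=\infty. \tag{3.2}$$

(a) *If* (3.2) *fails, $\delta$ is inadmissible.*

(b) *If* (3.2) *holds and $\delta=\delta_\pi$ for some $\pi\asymp\pi_g$, then $\delta$ is admissible.*

*In particular, if $W$ is rough and satisfies* (S), *and $g\in\mathcal O$, then $\delta$ is admissible if and only if* (3.2) *holds.*

PROOF. (a) Cut $g$ off on a large ball to obtain a field of small norm that agrees with $g$ near infinity. Let $b$ be the field associated with this modification. Then $\pi_b\asymp\pi_g$, and $\delta(a+b(a))=a$ for large $|a|$.

The function $h(r)=r^{-3/2}+r^{1-n}/\pi_b(r)$ is integrable on $[1,\infty)$, and its logarithm is Lipschitz. It is therefore bounded. For large $\rho$ put

$$V(a)=\frac a{|a|^n}\int_\rho^{\max(\rho,|a|)}h(r)dr.$$

Define a bounded field $\gamma$ by

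$$\gamma(a+b(a))=\frac{e^{|b(a)|^2/2}\,V(a)}{\pi_b(a)\det(I+Db(a))}.$$

Change variables from $x$ to $a$ and use (2.3) with $j=2$. For small $t>0$,

$$R(\theta,\delta-t\gamma)-R(\theta,\delta)\le-t\frac{M(\theta)}{\pi_b(\theta)}+Ct^2\frac{\langle\theta\rangle^{2-2n}}{\pi_b(\theta)^2}, \tag{3.3}$$

where

$$M(\theta)=-\int\psi(\theta-a)\cdot V(a)\,e^{Q_b(a,\theta-a)}da.$$

For $|\theta|\le\rho$ we have $M(\theta)>0$, because $(a-\theta)\cdot a>0$ whenever $|a|>\rho$.

For $|\theta|\ge\rho$, replace $e^{Q_b}$ by one and bound the error by (2.4). Since $\operatorname{div}V=|a|^{1-n}h(|a|)1_{|a|>\rho}$, we get

$$\begin{aligned}M(\theta)&\ge(k*\operatorname{div}V)(\theta)-C|\theta|^{1-n}|\theta|^{-3/2}\int_\rho^\infty h\\&\ge|\theta|^{1-n}h(|\theta|)\Big(C^{-1}-C\int_\rho^\infty h\Big).\end{aligned}$$

The constants here do not depend on $\rho$. Fix $\rho$ so large that the last factor is positive. As $M$ is continuous, $M\ge C^{-1}\langle\theta\rangle^{2-2n}/\pi_b$ everywhere. So for small $t$ the right side of (3.3) is negative for all $\theta$.

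(b) Put $\Gamma(r)=\int_1^{\max(1,r)}t^{1-n}\pi_g(t)^{-1}dt$ and $h_j(\theta)=(1-\Gamma(|\theta|)/j)_+$. By (3.2), $h_j$ has compact support. Also $h_j\to1$ and $\int|\nabla h_j|^2\pi_g=C/j$.

Let $H_j=h_j^2*\zeta$, where $\zeta$ is the probability density proportional to $e^{-|z|}$. Then $H_j\to1$, and $\log H_j$ is Lipschitz with constant one. By the Schwarz inequality,

$$|\nabla H_j|^2/H_j\le4|\nabla h_j|^2*\zeta.$$

Since $g\to0$ at infinity, $\pi_g(\theta+z)\le Ce^{|z|/2}\pi_g(\theta)$. Hence $H_j\pi$ is integrable, and the right side in Lemma 4 is $O(1/j)$.

If $R(\cdot,\delta')\le R(\cdot,\delta)$, Fatou's lemma now shows that the two risks agree almost everywhere. By Lemma A.2 they are continuous, so they agree everywhere. ∎

## 4. Rational estimators

A rational estimator is $x-g(x)$ with $g(x)=G(|x|^2)x$, and such a field $g$ belongs to $\mathcal G$. Call $c=\lim_{y\to\infty}yG(y)$ its *tail constant*. Then $\pi_g\asymp\langle\theta\rangle^{-c}$, so (3.2) holds exactly when $c\ge n-2$.

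We use two consequences of (2.3) for estimators with $\delta(x)-x$ bounded. Uniform convergence of such estimators implies uniform convergence of their risks. Also, $R(\theta,\delta)\to R_0$ as $|\theta|\to\infty$ whenever $\delta(x)-x\to0$ at infinity.

**LEMMA 5.** *For each real $c$, the fields of rational estimators with tail constant $c$ are dense in $\mathcal G$.*

PROOF. By Whitney's theorem, a smooth even function of $r$ is a smooth function of $r^2$. So a smooth, compactly supported, equivariant field can be written as $x\,vP(v)$, where $v=(1+|x|^2)^{-1}$ and $P\in C^\infty[0,1]$. The map from $P\in C^{J+1}[0,1]$ to this field in $\mathcal G$ is bounded. Approximate $P$ by polynomials. Then adjust the tail constant by adding a multiple of $x/(B+|x|^2)$, whose norm in $\mathcal G$ is $O(B^{-1/4})$ as $B\to\infty$. ∎

The next lemma uses a restricted Bayes problem of the kind introduced by Hodges and Lehmann [10]. The main point is that the restriction is inactive outside a bounded set.

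**LEMMA 6.** *Let $\delta$ be equivariant with bounded risk $r(\theta)$, and suppose $\liminf_{|\theta|\to\infty}r(\theta)\ge R_0$. For each $\varepsilon>0$ there is a prior $\pi\in\mathcal P$ with $R(\cdot,\delta_\pi)\le r+2\varepsilon$.*

PROOF. Let $\mathcal E$ be the convex set of equivariant estimators with bounded risk. Put

$$\lambda(\theta)=\langle\theta\rangle^{-n-1},\qquad\mathcal J(\delta')=\int R(\theta,\delta')\lambda(\theta)d\theta.$$

Call $\delta'\in\mathcal E$ *feasible* if $R(\cdot,\delta')\le r+\varepsilon$.

A minimizing sequence of feasible estimators for $\mathcal J$ is bounded in $L^1(\phi)$. By Komlós' theorem [12], an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. By convexity and Fatou's lemma, the limit $\delta^*$ is a feasible minimizer.

*Step 1. The estimator $\delta^*$ is close to $\delta_\lambda$ at infinity.* Form $U_x$ as in (3.1) with the prior $\lambda$, and put

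$$D(x)=U_x(\delta^*(x)-x)-\min U_x\ge0.$$

We show that $D$ is integrable.

Since $\lambda(x+z)/\lambda(x)\to1$ as $|x|\to\infty$, we have $\nabla U_x(0)\to0$. By Lemma A.1, $\delta_\lambda(x)-x\to0$. So $R(\theta,\delta_\lambda)\le r(\theta)+\varepsilon/2$ outside some ball.

For $0<\eta\le1$ and large $\rho$ put

$$\chi(x)=\min(1,e^{\eta(|x|-\rho)}),\qquad\delta_1=(1-\chi)\delta^*+\chi\delta_\lambda.$$

We have $|\chi(x)-\chi(\theta)|\le\eta\chi(\theta)e^{|x-\theta|}$. Convexity and Lemma A.2 give

$$R(\theta,\delta_1)\le(1-\chi(\theta))R(\theta,\delta^*)+\chi(\theta)\,(R(\theta,\delta_\lambda)+C\eta).$$

Fix $\eta$ with $C\eta\le\varepsilon/2$. Then $R(\cdot,\delta_1)\le r+\varepsilon+C_1e^{-\eta\rho}$, where $C_1$ does not depend on $\rho$. Therefore $(1-t)\delta_1+t\delta$ is feasible for $t=C_1e^{-\eta\rho}/\varepsilon$. By minimality and convexity,

$$\mathcal J(\delta^*)\le\mathcal J(\delta_1)+Ce^{-\eta\rho}\le\mathcal J(\delta^*)-\int\chi D\lambda\,dx+Ce^{-\eta\rho}.$$

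So $\int_{|x|>\rho}D\lambda\le Ce^{-\eta\rho}$ for all large $\rho$. Also $\int D\lambda\le\mathcal J(\delta^*)$. Since $1/\lambda$ grows only polynomially, $\int D\,dx<\infty$.

*Step 2. The restriction is inactive at infinity.* Put $d(x)=|\delta^*(x)-\delta_\lambda(x)|$, and let $0<\tau\le1$. Where $d>\tau$, we have $1+W(d)\le C_\tau D$. For bounded $d$ this follows from (A.1). For large $d$ it follows from the lower bound for $U$ in Lemma A.1.

Use (2.2) where $d>\tau$ and (2.3) elsewhere. We obtain

$$L(\delta^*(x)-\theta)\le L(\delta_\lambda(x)-\theta)+(C\tau+C_\tau D(x))\langle x-\theta\rangle^C.$$

Take expectations, let $|\theta|\to\infty$, and then let $\tau\to0$. Since $D$ is integrable, $\limsup R(\theta,\delta^*)\le R_0$. Thus $R(\cdot,\delta^*)\le r+\varepsilon/2$ outside some closed ball $K$.

*Step 3. The prior.* Suppose $\delta'\in\mathcal E$ satisfies the restriction only on $K$. Then $(1-t)\delta^*+t\delta'$ is feasible for small $t>0$, and so $\mathcal J(\delta')\ge\mathcal J(\delta^*)$. Hence $\delta^*$ also solves the problem in which the restriction is imposed only on $K$.

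In this problem the constraint takes values in $C(K)$, by Lemma A.2, and $\delta$ satisfies it strictly. These are the hypotheses of the Lagrange multiplier theorem for convex problems ([13], §8.3). It gives a finite measure $\nu\ge0$ on $K$ such that $\delta^*$ minimizes $\mathcal J(\delta')+\int R(\theta,\delta')d\nu$ over $\mathcal E$. All these risks are radial, so we may take $\nu$ rotation invariant.

Mollify $\nu$ radially to get smooth densities $\nu_j\to\nu$ with uniformly bounded supports. Then $\lambda+\nu_j\in\mathcal P$. The posterior loss for this prior is proportional to

$$U_x(d)+\lambda(x)^{-1}\int L(\theta-x-d)\phi(\theta-x)\nu_j(\theta)d\theta.$$

The second term is non-negative and convex in $d$. For bounded $d$ it is uniformly bounded, and it converges uniformly in $x$ to the corresponding term for $\nu$. By Lemma A.1 the minimizers are uniformly bounded, and $\delta_{\lambda+\nu_j}\to\delta_{\lambda+\nu}$ uniformly.

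In particular $\delta_{\lambda+\nu}\in\mathcal E$. By uniqueness of the Bayes estimator it equals $\delta^*$ almost everywhere. So $\pi=\lambda+\nu_j$ has the required property for large $j$. ∎

**THEOREM 4.** *Suppose $W$ is rough and satisfies* (S); *for example, $W(t)=t^p$ with $p\ge1$ not an even integer. For an equivariant estimator $\delta$ with bounded risk, the following are equivalent.*

(a) $\liminf_{|\theta|\to\infty}R(\theta,\delta)\ge R_0$.

(b) *For every $\varepsilon>0$ there is a rational, proper Bayes, admissible estimator $\delta'$ with $R(\theta,\delta')\le R(\theta,\delta)+\varepsilon$ for all $\theta$.*

*Both hold if $\delta$ is minimax. Both hold if $\delta(x)-x$ is bounded and tends to $0$ at infinity.*

PROOF. The risk of a rational estimator tends to $R_0$, so (b) implies (a).

Assume (a), and take $\pi$ from Lemma 6. By Theorem 2, $x-\delta_\pi(x)$ lies in the closure of the open set $\mathcal O$. By Lemma 5 it is therefore a limit in $\mathcal G$ of rational fields $g\in\mathcal O$ with tail constant $n+1$.

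By Theorem 1, each estimator $x-g(x)$ is Bayes for a density comparable to $\langle\theta\rangle^{-n-1}$, which is integrable. By Theorem 3 it is admissible. The risks of these estimators converge uniformly to that of $\delta_\pi$. Since $\varepsilon$ in Lemma 6 is arbitrary, (b) follows.

Now let $\delta$ be minimax. Apply Lemma 4 with $\pi=1$, $\delta_\pi(x)=x$ and $H=\exp(-\eta\,||\theta|-\rho|)$, where $0<\eta\le1$. The right side there is $C\eta^2\int H$. The function $R_0-R(\cdot,\delta)$ is radial and non-negative. Dividing by $\rho^{n-1}$, we get

$$\limsup_{\rho\to\infty}\int_\rho^{\rho+1}(R_0-R(re_1,\delta))dr\le C\eta,$$

where $e_1$ is the first coordinate vector. Here $\eta$ is arbitrary, and the risk is Lipschitz by Lemma A.2. Hence the risk tends to $R_0$, which gives (a). The remaining case was noted before Lemma 5. ∎

We turn to even polynomial losses. The next lemma is a local version, for these losses, of the complete class theorems in [15], [7] and [4].

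**LEMMA 7.** *Let $W$ be an even polynomial. Let $\delta$ be continuous and admissible, with finite risk. For each $\rho>0$ there is a non-zero measure $\mu\ge0$ such that, for $|x|<\rho$, the integral $\int e^{x\cdot\theta}d\mu$ is finite and*

$$\int\nabla L(\theta-\delta(x))e^{x\cdot\theta}d\mu(\theta)=0. \tag{4.1}$$

PROOF. Let $W$ have degree $q+1$, and put $H(\theta)=\langle\theta\rangle^q\int_{|x|\le\rho}e^{x\cdot\theta}dx$. For a bounded measurable field $\gamma$ supported in $|x|\le\rho$, define the bounded continuous function

$$M_\gamma(\theta)=H(\theta)^{-1}\int\nabla L(\theta-\delta(x))\cdot\gamma(x)e^{x\cdot\theta}dx.$$

Replacing $\delta$ by $\delta+t\gamma/\phi$ changes the risk by $e^{-|\theta|^2/2}H(\theta)(-tM_\gamma+O(t^2))$, uniformly in $\theta$. By admissibility, no $M_\gamma$ has a positive infimum. The Hahn–Banach theorem gives a positive functional $\Lambda$ on the bounded continuous functions with $\Lambda1=1$ and $\Lambda M_\gamma=0$ for all $\gamma$. On functions vanishing at infinity, $\Lambda$ is given by a finite measure $\mu_0$.

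For $\gamma(x)=x1_{|x|\le\rho}$, the function $M_\gamma$ has a positive limit $l$ at infinity. Then $\int(M_\gamma-l)d\mu_0=-l$, so $\mu_0\ne0$.

If $\gamma$ is supported in a smaller ball, then $M_\gamma$ vanishes at infinity, and so $\int M_\gamma d\mu_0=0$. Put $d\mu=d\mu_0/H$. Fubini's theorem and continuity in $x$ give (4.1). ∎

**THEOREM 5.** *If $W$ is an even polynomial, every rational estimator is inadmissible.*

PROOF. Suppose the rational estimator $\delta$ is admissible. Its profile $\bar\delta(r)=r-rG(r^2)$ is a rational function with no pole at $0$. We show that all its complex poles are simple, with positive residues.

Take $\rho$ larger than the modulus of every pole, and take $\mu$ from Lemma 7. Since $\delta$ is equivariant, we may average $\mu$ over the orthogonal group. Then $N(x)=\int e^{x\cdot\theta}d\mu$ is a holomorphic function of $x\cdot x=\sum x_i^2$ on the complex ball of radius $\rho$. By Taylor's formula and analytic continuation, the first component of (4.1) becomes

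$$\sum_{|\alpha|\le q}\frac1{\alpha!}(\partial^\alpha\partial_1L)(-\bar\delta(r)e_1)\,\partial^\alpha N(re_1)=0 \tag{4.2}$$

for complex $|r|<\rho$. Here $q+1$ is the degree of $W$.

Let $r_0$ be a pole, and put $w=r-r_0$. Write $\bar\delta\sim y w^{-m}$ with $y\ne0$ and $m\ge1$. Let $s\ge0$ be the order of vanishing of $N(re_1)$ at $r_0$.

In the term of (4.2) with index $\alpha$, the first factor is $O(|w|^{-m(q-|\alpha|)})$ and the second is $O(|w|^{s-|\alpha|})$. If $\alpha$ involves a coordinate other than the first, the second factor is $o(|w|^{s-|\alpha|})$. Indeed, $N$ is a function of $x\cdot x$ and $r_0\ne0$, so on the axis two transverse derivatives lower the order of vanishing by at most one, and odd transverse derivatives vanish.

The term with $\alpha=0$ has exact order $s-mq$. If $m\ge2$, no other term can cancel it. So $m=1$, and the coefficient of $w^{s-q}$ gives

$$\sum_{j=0}^q\binom qj s(s-1)\cdots(s-j+1)(-y)^{q-j}=0.$$

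Equivalently, $(d/dy)^q(y^se^{-y})=0$. This derivative is $e^{-y}$ times a polynomial of degree $s$. By Rolle's theorem and induction on $q$, all zeros of that polynomial lie in $[0,\infty)$. Hence $y>0$.

By partial fractions, $-rG(r^2)=\sum_iy_i/(r-r_i)$ with all $y_i>0$; the sum may be empty. The tail constant is therefore $c=-\sum y_i\le0<n-2$. By Theorem 3(a), $\delta$ is inadmissible, a contradiction. ∎

## 5. An application

Stein [16] proved the inadmissibility of $X$ by means of the estimators

$$\delta_{c,B}(x)=\Big(1-\frac c{B+|x|^2}\Big)x,\qquad c>0,\ B>0.$$

By Theorem 5 they are themselves inadmissible under squared error and under every other even power of the error. The position is different for a rough loss.

**THEOREM 6.** *Suppose $W$ is rough and satisfies* (S), *and let $c>0$. There is a number $B_0=B_0(n,W,c)$ such that the following hold for $B\ge B_0$.*

(a) *$\delta_{c,B}$ is generalized Bayes for a density comparable to $(B+|\theta|^2)^{-c/2}$.*

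(b) *It is admissible if and only if $c\ge n-2$.*

(c) *If $c<2(n-2)$, its risk is everywhere less than $R_0$.*

PROOF. The field $g(x)=cx/(B+|x|^2)$ has norm $O(B^{-1/4})$, so it lies in $\mathcal O$ for large $B$. Theorems 1 and 3 give (a) and (b).

Part (c) follows from the classical expansion used in [16] and [6]. Put $S=B+|\theta|^2$. For large $B$ we have $|g|\le1$ and

$$|\partial^\alpha g(\theta+z)|\le CS^{-(1+|\alpha|)/2}\langle z\rangle^{1+|\alpha|},$$

with $C$ independent of $B$. For $Z\sim N_n(0,I)$, symmetry and integration by parts give

$$\mathrm E\,\nabla L(Z)=0,\qquad \mathrm E\,\nabla L(Z)Z^T=\mathrm E\,D^2L(Z)=\beta I,\qquad\beta>0.$$

Apply (2.3) with $j=3$ to $L(Z-g(\theta+Z))$. Since $|z|^{-2}$ is locally integrable,

$$\begin{aligned}R(\theta,\delta_{c,B})-R_0&=\tfrac12\beta\,(|g(\theta)|^2-2\operatorname{div}g(\theta))+O(S^{-3/2})\\&=-\frac{\beta c}2\,\frac{(2(n-2)-c)|\theta|^2+2nB}{S^2}+O(S^{-3/2}).\end{aligned}$$

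The first term is at most $-1/(CS)$. So the sum is negative for all $\theta$ when $B$ is large. ∎

For example, take the loss $|\theta-a|$ with which Umbach's application ends. For large $B$, the estimator $\delta_{n-2,B}$ is exactly a posterior spatial median, and it is admissible and minimax. A single large $B$ makes it admissible and minimax for any given finite set of powers $p\ge1$ that contains no even integer.

The proofs give no numerical value for $B_0$ and no bound on the degree of $G$ in Theorem 4. When $\delta$ is minimax, Theorem 4 bounds the risk of $\delta'$ by $R_0+\varepsilon$; it does not assert that $\delta'$ is exactly minimax.

## Appendix

**LEMMA A.1.** *Let $A^{-1}e^{-|z|^2}\le w(z)\le Ae^{-|z|^2/4}$, and put $U(d)=\int L(z-d)w(z)dz$. Then $U$ is of class $C^2$, with $U(0)\le C$ and $U(d)\ge C^{-1}W(|d|)$. It has a unique minimizer $d_0$, and $|d_0|\le C$. For $|d|\le\rho$ we have $D^2U(d)\ge C_\rho^{-1}I$ and*

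$$C_\rho^{-1}|d-d_0|^2\le U(d)-U(d_0)\le C_\rho|\nabla U(d)|^2. \tag{A.1}$$

*The constants depend on $w$ only through $A$.*

PROOF. The bound for $U(0)$ is clear. For the lower bound, integrate over the half-space $z\cdot d\le0$, on which $|z-d|\ge|d|$. The two bounds confine every minimizer to a fixed ball.

By (2.2), $D^2L$ is locally integrable, so $D^2U(d)=\int D^2L(y)w(y+d)dy$. Convexity of $W$ gives

$$D^2L(y)\ge\frac{W'(|y|)}{|y|}\Big(I-\frac{yy^T}{|y|^2}\Big).$$

The integral of the right side over the unit ball is a positive multiple of $I$. This proves the bound for the Hessian. Uniqueness and (A.1) follow from strong convexity on a ball containing $d$ and $d_0$. ∎

**LEMMA A.2.** *If $\delta$ has bounded risk, then*

$$\sup_\theta\mathrm E_\theta\big[e^{|X-\theta|}L(\delta(X)-\theta)\big]<\infty,$$

*and $R(\cdot,\delta)$ is Lipschitz.*

PROOF. Boundedness of the risk gives $\int_{|x-y|\le1}L(\delta(x)-y)dx\le C$ for every $y$. By (2.2),

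$$\int_{|x-y|\le1}L(\delta(x)-\theta)dx\le C\langle y-\theta\rangle^C.$$

Sum over a lattice of unit balls that covers $\mathbb R^n$. The Gaussian factor makes the sum converge, and the first assertion follows.

Next, $W'(t)\le W(t+1)\le C(1+W(t))$. So the $\theta$-gradient of $L(\delta(x)-\theta)\phi(x-\theta)$ is at most

$$C(1+L(\delta(x)-\theta))e^{|x-\theta|}\phi(x-\theta).$$

The integral of this bound over $x$ is bounded in $\theta$, which proves the second assertion. ∎

## REFERENCES

[1] Barnes, L. P., Dytso, A., Liu, J. and Poor, H. V. (2024). $L^1$ estimation: on the optimality of linear estimators, *IEEE Trans. Inform. Theory*, **70**, 8026–8039.

[2] Barnes, L. P., Dytso, A., Liu, J. and Poor, H. V. (2024). Multivariate priors and the linearity of optimal Bayesian estimators under Gaussian noise, arXiv:2401.16701.

[3] Barnes, L. P. and Dytso, A. (2025). Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation, arXiv:2511.16864.

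[4] Berger, J. O. and Srinivasan, C. (1978). Generalized Bayes estimators in multivariate problems, *Ann. Statist.*, **6**, 783–801.

[5] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility, *Ann. Math. Statist.*, **22**, 22–42.

[6] Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters, *Ann. Math. Statist.*, **37**, 1087–1136.

[7] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, **42**, 855–903.

[8] Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications, *Ann. Statist.*, **7**, 960–994.

[9] DeGroot, M. H. and Rao, M. M. (1963). Bayes estimation with convex loss, *Ann. Math. Statist.*, **34**, 839–846.

[10] Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions, *Ann. Math. Statist.*, **23**, 396–407.

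[11] Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin.

[12] Komlós, J. (1967). A generalization of a problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.*, **18**, 217–229.

[13] Luenberger, D. G. (1969). *Optimization by Vector Space Methods*, Wiley, New York.

[14] Maruyama, Y. and Strawderman, W. E. (2020). Admissible Bayes equivariant estimation of location vectors for spherically symmetric distributions with unknown scale, *Ann. Statist.*, **48**, 1052–1071.

[15] Sacks, J. (1963). Generalized Bayes solutions in estimation problems, *Ann. Math. Statist.*, **34**, 751–768.

[16] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, *Proc. Third Berkeley Symp. Math. Statist. Prob.*, **1**, 197–206.

[17] Stein, E. M. (1993). *Harmonic Analysis*, Princeton University Press, Princeton.

[18] Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean, *Ann. Math. Statist.*, **42**, 385–388.

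[19] Strawderman, W. E. and Cohen, A. (1971). Admissibility of estimators of the mean vector of a multivariate normal distribution with quadratic loss, *Ann. Math. Statist.*, **42**, 270–296.

[20] Umbach, D. (1981). Bayes estimation with spherically symmetric, convex loss, *Ann. Inst. Statist. Math.*, **33**, A, 81–90.

[21] Wolfowitz, J. (1951). On $\varepsilon$-complete classes of decision functions, *Ann. Math. Statist.*, **22**, 461–465.
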